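\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Nb}{\mathbb{N}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\Jhat}{\widehat{\mathsf{J}}}
\newcommand{\Pbhat}{\widehat{\Pb}}
\newcommand{\data}{\widehat{\xi}}
\newcommand{\CVaR}[1]{\operatorname{CVaR}^{#1}_{\alpha}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\aff}{\operatorname{aff}}
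\newcommand{\conv}{\operatorname{conv}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\oprocend}{\relax\ifmmode\else\unskip\hfill\fi\hbox{$\bullet$}}
\newcommand{\longthmtitle}[1]{\mbox{}\textup{\textsl{(#1):}}}

\title{Converse Theorems for the Consistency of Wasserstein Distributionally Robust Risk- and Chance-Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}

\begin{abstract}
Under strict feasibility and boundedness assumptions, Wasserstein distributionally robust programs with a conditional value-at-risk constraint give decisions that are eventually feasible and asymptotically optimal. We prove two converses, for independent samples and continuous constraint functions that are convex in the $n$ decision variables, with no constraint qualification or tail condition. First, a method that is infeasible with probability at most $\beta$ under every distribution undercuts the limiting robust value with probability at most $(n+1)\beta$. Second, on any family of distributions with finite optimal values, some regular method is eventually feasible and consistent if and only if a Wasserstein robust program is, once its ball is intersected with a data-selected member of a fixed countable closed cover of the family. Regularity is automatic for discrete uncertainty, for $L^p$ densities with $p>1$, and for data read with arbitrarily small continuous noise. Feasibility with limiting probability above $1-1/n$ already suffices, and this threshold is sharp. For chance constraints, the first converse holds if some decision is strictly feasible in every scenario, while the second is false. Finally, for mixing samples with no common rate, consistency from above forces the optimal value to be constant along open segments of distributions.
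\end{abstract}

\section{Introduction}

A constraint that depends on a random parameter is commonly imposed in one of two ways. A {\it chance-constrained program} (CCP) bounds the probability of violating it. A {\it risk-constrained program} (RCP) bounds its conditional value-at-risk (CVaR), which keeps a convex problem convex \cite{rockafellar2000,nemirovski2006}. When only samples are available, a popular approach is to impose the constraint for all distributions in a Wasserstein ball around the empirical one \cite{esfahani2018,hota2019,xie2021,chen2024}; see \cite{kuhn2025} for a survey.

Cherukuri and Hota \cite{cherukuri2021} gave the asymptotic justification of this approach. For independent samples and a suitably shrinking radius, they showed that the robust optimal value is eventually an upper bound on the true one and converges to it, and that the robust optimizers accumulate at true optimizers. We refer to this behavior as {\it consistency from above}. Their theorems need a constraint qualification and, for RCPs, a bounded constraint function. When such hypotheses fail, the robust program may stay infeasible or converge to the wrong value. It is then natural to ask whether the robust approach is at fault, or whether no use of the data could have done better.

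The closest earlier answers concern expected-cost minimization. Van Parys, Mohajerin Esfahani and Kuhn \cite{vanparys2021} proved that a relative-entropy ball is the least conservative way to make the probability of underestimating the cost decay at a prescribed exponential rate. Other processes and rates are treated in \cite{sutter2024,bennouna2021}. These results fix a rate of decay, and their feasibility set is known. Optimistic relaxations \cite{royset2025,antil2026} can restore convergence for unstable problems, but do not aim at exact feasibility. In statistics, Cover \cite{cover1973} and Dembo and Peres \cite{dembo1994} studied which pairs of hypotheses can be told apart with finitely many errors. To our knowledge, no necessary and sufficient condition is known for learning eventually feasible and asymptotically optimal decisions.

In this paper we give such a condition and show that it amounts to distributional robustness. The constraint function is continuous, and convex in $x\in\Rb^n$. Except in the last item, the samples are independent.
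\begin{itemize}
\item A method with a distribution-free feasibility guarantee $1-\beta$ beats the limiting value of the robust RCP with probability at most $(n+1)\beta$ (Theorem~\ref{th:uniform}). The same holds for CCPs that have a decision which is strictly feasible in every scenario (Theorem~\ref{th:ccp-uniform}).
\item Our main result, Theorem~\ref{th:main}, assumes no finite-sample guarantee and no rate. On any family of distributions with finite optimal values, a regular method for the RCP can be consistent from above if and only if a {\it stratified} Wasserstein program is. Regularity is a continuity property that is often automatic (Lemma~\ref{le:regular}) and cannot be omitted. It suffices that a regular consistent method be feasible with limiting probability above $1-1/n$. This threshold is sharp (Proposition~\ref{pr:sharp}).
\item For CCPs this equivalence fails: a randomized method can succeed where every stratified robust program fails (Proposition~\ref{pr:ccp-fails}). For optimal values over compact decision sets, an exact criterion survives (Corollary~\ref{co:value}).
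\item The condition of Theorem~\ref{th:main} remains sufficient for stationary samples with any common rate of convergence. Without a common rate, consistency from above forces the optimal value to be constant on open segments of distributions (Theorem~\ref{th:dependent}).
\end{itemize}

\noindent {\bf Notation:} We write $[n]:=\{1,\dots,n\}$ and $t_+:=\max(t,0)$. The Euclidean norm is $\norm{\cdot}$, and $\aff$ and $\conv$ denote affine and convex hulls. The set $\PP(\Xi)$ of Borel probability measures on $\Xi$ carries the topology of weak convergence. Topological terms for subsets of $\Theta\subseteq\PP(\Xi)$ are relative to $\Theta$. We set $\inf\emptyset:=+\infty$.

\section{Technical Preliminaries}\label{sec:prelims}

\subsubsection{Risk and chance constraints}
Throughout, $\Xi\subseteq\Rb^m$ is closed, $X\subseteq\Rb^n$ is nonempty, closed and convex, $c\in\Rb^n$, and $\alpha\in(0,1)$. The function $F:X\times\Xi\to\Rb$ is continuous, and convex in its first argument. For a real random variable $Y$ with quantile function $q_Y$,
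\begin{align}
\CVaR{\Pb}(Y)&:=\inf_{t\in\Rb}\{\alpha^{-1}\Eb_\Pb[(Y+t)_+]-t\}\label{eq:cvar}\\
&\phantom{:}=\alpha^{-1}\int_{1-\alpha}^1q_Y(u)\,du\in(-\infty,+\infty].\label{eq:cvar-q}
\end{align}
By \eqref{eq:cvar}, CVaR is concave in $\Pb$. The feasibility sets of the RCP and the CCP are, respectively,
\begin{align}
\FF(\Pb)&:=\{x\in X\mid \CVaR{\Pb}(F(x,\xi))\le0\},\label{eq:rcp}\\
\FF(\Pb)&:=\{x\in X\mid \Pb(F(x,\xi)>0)\le\alpha\}.\label{eq:ccp}
\end{align}
In either case, $\J(\Pb):=\inf\{c^\intercal x\mid x\in\FF(\Pb)\}$. The following lemma is proved in the appendix.

\begin{lemma}\longthmtitle{Closed graph}\label{le:closed}
For both programs, if $\Pb_j\to\Pb$, $x_j\to x$ and $x_j\in\FF(\Pb_j)$, then $x\in\FF(\Pb)$. For the RCP, $\FF(\Pb)$ is convex.
\end{lemma}

\subsubsection{Wasserstein ambiguity sets}
Let $W_1$ be the $1$-Wasserstein distance on $\PP(\Rb^m)$ for the ground metric
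\begin{equation*}
d(\xi,\xi'):=\Bigl\|\frac{\xi}{1+\norm{\xi}}-\frac{\xi'}{1+\norm{\xi'}}\Bigr\|\le\min\{2,\norm{\xi-\xi'}\}.
\end{equation*}
It metrizes weak convergence. On bounded sets, $d$ is equivalent to the Euclidean metric. We use it so that one radius works for all distributions. Let $\Pbhat_N$ be the empirical distribution of i.i.d.\ samples $\data_1,\dots,\data_N$, and let $\theta_N:=N^{-1/(m+3)}$. Applied to measures on the unit ball, \cite[Theorem 2]{fournier2015} gives constants $C_m,c_m>0$ such that, for every $\Pb$,
\begin{equation}\label{eq:conc}
\Pb^N\bigl(W_1(\Pbhat_N,\Pb)\ge\theta_N/2\bigr)\le C_me^{-c_mN^{1/(m+3)}}.
\end{equation}
Hence $W_1(\Pbhat_N,\Pb)<\theta_N/2$ for all large $N$, almost surely.

For $\Sc\subseteq\PP(\Xi)$, the {\it robust program over $\Sc$} is
\begin{equation}\label{eq:dr}
\J_N:=\inf\{c^\intercal x\mid x\in X,\ x\in\FF(\Qb)\ \forall\,\Qb\in\MM_N\},
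\end{equation}
where $\MM_N:=\{\Qb\in\Sc\mid W_1(\Qb,\Pbhat_N)<\theta_N\}$. For $\Sc=\PP(\Xi)$ these are the programs of \cite{cherukuri2021}, with our ground metric and an open ball. For $\Pb\in\Sc$, call $x$ {\it robust at $\Pb$ in $\Sc$} if $x\in\FF(\Qb)$ for all $\Qb$ in some neighborhood of $\Pb$ in $\Sc$. Define
\begin{equation*}
\J^+_\Sc(\Pb):=\inf\{c^\intercal x\mid x\text{ is robust at $\Pb$ in $\Sc$}\}\ge\J(\Pb).
\end{equation*}
We call $\Sc$ {\it stable} if $\J^+_\Sc=\J$ on $\Sc$. Subsets of stable sets are stable, and $\J$ is upper semicontinuous on a stable set.

\begin{lemma}\longthmtitle{Limit of the robust program}\label{le:limit}
Let $\Pb\in\Sc$. For any centers $\Pbhat_N$ and radii $\theta_N\to0$ with $W_1(\Pbhat_N,\Pb)<\theta_N$ for all large $N$, we have $\Pb\in\MM_N$ for all large $N$, and $\J_N\to\J^+_\Sc(\Pb)$.
\end{lemma}
\begin{proof}
For large $N$, the set $\MM_N$ is a neighborhood of $\Pb$ in $\Sc$, so $\J_N\ge\J^+_\Sc(\Pb)$. It lies within distance $2\theta_N$ of $\Pb$, so each robust point is eventually feasible for \eqref{eq:dr}.
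\end{proof}

\subsubsection{Data-driven methods}
A {\it model} is a set $\Theta\subseteq\PP(\Xi)$. A {\it stratification} of $\Theta$ is a sequence of closed subsets, called {\it strata}, whose union is $\Theta$. It is {\it stable} if each stratum is.

A {\it method} is a sequence of $X$-valued Borel functions $x_N$ of $\data_1,\dots,\data_N$ and of an independent random seed. Probabilities include the seed. We write $\mu_N^\Pb$ for the law of $x_N$ when the samples are drawn from $\Pb$. A method is {\it consistent from above} on $\Theta$ if, for every $\Pb\in\Theta$, almost surely
\begin{equation}\label{eq:goal}
x_N\in\FF(\Pb)\text{ for all large }N,\qquad c^\intercal x_N\to\J(\Pb).
\end{equation}
This implies the three conclusions of the theorems in \cite{cherukuri2021}: the cost is eventually at least $\J(\Pb)$, it converges to $\J(\Pb)$, and all accumulation points are optimizers.

A method is {\it continuous} on $\Sc$ if $\Pb\mapsto\mu_N^\Pb(B)$ is continuous on $\Sc$ for every $N$ and every Borel set $B$. It is {\it regular} on $\Theta$ if it is continuous on each stratum of some stratification. This does not require $x_N$ to be a continuous function of the samples. The next lemma is proved in the appendix. Its $L^p$ condition is the one used in \cite{dembo1994}.

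\begin{lemma}\longthmtitle{Sufficient conditions for regularity}\label{le:regular}
\begin{itemize}
\item[(i)] If $\Xi$ is discrete, or $\Theta$ is compact in total variation, then every method is continuous on $\Theta$.
\item[(ii)] If there is a probability measure $\lambda$ such that each $\Pb\in\Theta$ has a density in $L^p(\lambda)$ for some $p=p(\Pb)>1$, then every method is regular on $\Theta$.
\item[(iii)] Let $Z_i$ be i.i.d.\ with a Lebesgue density and independent of the samples, and let $\sigma_N>0$. If $x_N$ is a function of $(\data_i+\sigma_NZ_i)_{i\in[N]}$ and of a further independent seed, then the method is continuous on $\PP(\Xi)$.
\end{itemize}
\end{lemma}

\subsubsection{Centerpoints}
We use Rado's theorem \cite{rado1946}. For every finite Borel measure $\mu$ on $\Rb^r$ there is a point $z$, called a {\it centerpoint}, such that each closed half-space containing $z$ has measure at least $\mu(\Rb^r)/(r+1)$. By separation, $z$ lies in every closed convex set of measure greater than $\frac{r}{r+1}\mu(\Rb^r)$.

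\section{Distributionally robust risk-constrained programs and their necessity}\label{sec:rcp}

In this section $\FF$ is given by \eqref{eq:rcp}. We first consider methods that have a finite-sample guarantee. Here a method may also abstain, which costs $+\infty$ and does not count as a violation. By \eqref{eq:conc}, the robust program over $\Theta$ has such a guarantee.

\begin{theorem}\longthmtitle{Converse under a finite-sample guarantee}\label{th:uniform}
Suppose that $\Theta=\PP(\Xi)$, or that the method is continuous on $\Theta$. If, for some $N$, we have $\mu_N^\Qb(X\setminus\FF(\Qb))\le\beta$ for all $\Qb\in\Theta$, then
\begin{equation}\label{eq:converse}
\Pb^N\bigl(c^\intercal x_N<\J^+_\Theta(\Pb)\bigr)\le(n+1)\beta\quad\forall\,\Pb\in\Theta.
\end{equation}
\end{theorem}
\begin{proof}
Fix a real $L<\J^+_\Theta(\Pb)$ and let $\gamma$ be the mass that $\mu:=\mu_N^\Pb$ gives to $\{c^\intercal x\le L\}$. It suffices to show $\gamma\le(n+1)\beta$ when $\gamma>0$. Let $z$ be a centerpoint of the restriction of $\mu$ to this set. Then $c^\intercal z\le L$, so $z$ is not robust at $\Pb$ in $\Theta$.

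\emph{Step 1: Nearby distributions that exclude $z$:} We claim that there are $\Qb_j\in\Theta$ with $z\notin\FF(\Qb_j)$ and $\mu_N^{\Qb_j}(B)\to\mu(B)$ for all Borel $B$. For a continuous method this is immediate.

Let $\Theta=\PP(\Xi)$. Suppose that, for some $\eta\in(0,1)$, the point $z$ is feasible for $(1-\eta)\Pb+\eta\delta_\xi$ for every $\xi\in\Xi$. With $f:=F(z,\cdot)$, concavity gives
\begin{equation*}
(1-\eta)\CVaR{\Pb}(f)+\eta f(\xi)\le0\quad\forall\,\xi\in\Xi.
\end{equation*}
If $f\le0$, then $z$ is feasible for every distribution. Otherwise $\CVaR{\Pb}(f)<0$ and $f$ is bounded above, so that $\Qb\mapsto\CVaR{\Qb}(f)$ is upper semicontinuous by \eqref{eq:cvar}. In both cases $z$ is robust, a contradiction. Hence we can choose $\Qb_j\to\Pb$ in total variation, and the claim follows.

\emph{Step 2: Separation:} Choose half-spaces $H_j=\{x\mid u_j^\intercal(x-z)\ge0\}$ disjoint from the closed convex sets $\FF(\Qb_j)$. Then $\mu_N^{\Qb_j}(H_j)\le\beta$ and $\mu(H_j)\ge\gamma/(n+1)$.

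Along a subsequence, the sign of $u_j^\intercal y$ is eventually constant for each $y$. This follows by induction on the dimension. Unless infinitely many $u_j$ vanish, we may assume $u_j/\norm{u_j}\to u$. That settles all $y\notin u^\perp$, and the induction hypothesis applies to the projections of the $u_j$ onto $u^\perp$.

Thus the indicators of $H_j$ converge pointwise to that of $H:=\bigcup_iE_i$, where $E_i:=\bigcap_{j\ge i}H_j$. We have $\mu(E_i)=\lim_j\mu_N^{\Qb_j}(E_i)\le\beta$. Therefore $\gamma/(n+1)\le\lim_j\mu(H_j)=\mu(H)\le\beta$.
\end{proof}

Suppose such a method has summable error probabilities $\beta_N$, as in \cite{cherukuri2021}. By the Borel--Cantelli lemma and Lemma~\ref{le:limit},
\begin{equation*}
\liminf_Nc^\intercal x_N\ge\J^+_\Theta(\Pb)=\lim_N\J_N\quad\text{almost surely}
\end{equation*}
at every $\Pb\in\Theta$. So wherever the method is consistent, the robust program is too.

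Property \eqref{eq:goal} asks for much less than a finite-sample guarantee, because the time after which decisions are feasible may depend on $\Pb$ in any way. A method can use this freedom to beat the plain ball. We show that, for regular methods, one modification of the ball accounts for all such gains in consistency.

Given a stratification $\{\Sc_k\}$, let $k_N$ be the smallest $k$ for which $\Sc_k$ meets the open ball of radius $\theta_N$ around $\Pbhat_N$, with $k_N:=1$ if there is none. The {\it stratified robust program} is \eqref{eq:dr} with
\begin{equation}\label{eq:strat}
\MM_N:=\{\Qb\in\Sc_{k_N}\mid W_1(\Qb,\Pbhat_N)<\theta_N\}.
\end{equation}
We need one geometric lemma.

\begin{lemma}\longthmtitle{Countably many anchors}\label{le:anchors}
For every finite Borel measure $\nu$ on $\Rb^n$ there is a countable set $D$ such that every closed convex set $C$ with $\nu(C)>0$ contains a finite nonempty set $G\subseteq D$ with $\nu(C\setminus\aff G)=0$.
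\end{lemma}
\begin{proof}
Put $\nu_0:=\nu$. For $r=0,\dots,n$, let $\mathcal A_r$ be the family of $r$-dimensional affine subspaces of positive $\nu_r$-measure, and let $\nu_{r+1}$ be the restriction of $\nu_r$ to the complement of their union. By induction, $\nu_r$ vanishes on affine subspaces of dimension below $r$. So distinct members of $\mathcal A_r$ meet in $\nu_r$-null sets, and $\mathcal A_r$ is countable. Since $\nu_{n+1}=0$, the measure $\nu$ is the sum of the countably many measures $\nu_A:=\nu_r|_A$ with $A\in\mathcal A_r$, $0\le r\le n$.

Let $D$ be the union of countable dense subsets of these subspaces. If $\nu_A(C)>0$, then the convex set $C\cap A$ lies in no proper affine subspace of $A$. It therefore has interior points relative to $A$, and $A\subseteq\aff(C\cap D)$. Take a finite $G\subseteq C\cap D$ with $\aff G=\aff(C\cap D)$. Then $\nu_A(C\setminus\aff G)=0$ for every $A$.
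\end{proof}

We can now state the main result.

\begin{theorem}\longthmtitle{Characterization of consistency from above}\label{th:main}
Let $\Theta$ be any model on which $\J$ is finite. The following are equivalent.
\begin{itemize}
\item[(a)] There is a regular method such that, for every $\Pb\in\Theta$, $c^\intercal x_N\to\J(\Pb)$ in probability and
\begin{equation}\label{eq:threshold}
\liminf_{N\to\infty}\Pb^N\bigl(x_N\in\FF(\Pb)\bigr)>1-\tfrac1n.
\end{equation}
\item[(b)] Some regular method is consistent from above on $\Theta$.
\item[(c)] $\Theta$ has a stable stratification.
\item[(d)] There is a stratification such that, for every $\Pb\in\Theta$, the stratified robust program almost surely satisfies $\Pb\in\MM_N$ for all large $N$ and $\J_N\to\J(\Pb)$.
\end{itemize}
Every stable stratification works in (d). If $\Theta$ is a countable union of compact sets, these statements are also equivalent to:
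\begin{itemize}
\item[(e)] Every nonempty compact subset of $\Theta$ has a nonempty relatively open subset that is stable.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (b) implies (a). Steps 1--3 prove that (a) implies (c). By treating each stratum of continuity separately, we may assume there that the method is continuous on $\Theta$.

\emph{Step 1: Defining the strata:} Let $\{\Pb_i\}$ be dense in $\Theta$ and put $\nu:=\sum_{i,N}2^{-i-N}\mu_N^{\Pb_i}$. By continuity, a $\nu$-null set is $\mu_N^\Pb$-null for all $N$ and all $\Pb\in\Theta$. Take $D$ from Lemma~\ref{le:anchors}. For a finite nonempty $G\subseteq D$, a rational $p>1-1/n$ and $k\in\Nb$, let $\Sc(G,p,k)$ be the set of $\Pb\in\Theta$ such that
\begin{equation}\label{eq:strata}
G\subseteq\FF(\Pb),\quad\mu_N^\Pb(\FF(\Pb)\cap\aff G)\ge p\ \ \forall N\ge k.
\end{equation}
There are countably many such sets. They cover $\Theta$, by \eqref{eq:threshold} and Lemma~\ref{le:anchors} with $C=\FF(\Pb)$.

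To see that they are closed, let $\Qb_j\in\Sc(G,p,k)$ converge to $\Pb\in\Theta$. Lemma~\ref{le:closed} gives $G\subseteq\FF(\Pb)$. It also shows that the sets $E_i:=\bigcup_{j\ge i}(\FF(\Qb_j)\cap\aff G)$ decrease to a subset of $\FF(\Pb)\cap\aff G$. For $N\ge k$ we have $\mu_N^\Pb(E_i)=\lim_j\mu_N^{\Qb_j}(E_i)\ge p$. Letting $i\to\infty$ yields \eqref{eq:strata} for $\Pb$.

It remains to prove that $\Sc:=\Sc(G,p,k)$ is stable. If $c=0$, every point of $G$ is robust and optimal. So assume $\norm{c}=1$ after scaling. Fix $\Pb\in\Sc$, and write $A:=\aff G$ and $C(\Qb):=\FF(\Qb)\cap A$.

\emph{Step 2: One point close to all nearby feasibility sets:} Take any $\eta>0$ with $p-2\eta>1-1/n$. Choose $N\ge k$ so large that $\mu:=\mu_N^\Pb$ gives mass at least $1-\eta$ to the slab
\begin{equation*}
T:=\{x\mid|c^\intercal x-\J(\Pb)|\le\eta\}.
\end{equation*}
Let $\pi$ be the orthogonal projection onto the hyperplane $H:=\{c^\intercal x=\J(\Pb)\}$. Let $z\in H$ be a centerpoint of the image of $\mu$ under $\pi$. Since $\dim H=n-1$, the point $z$ lies in every closed convex subset of $H$ whose image measure exceeds $1-1/n$. This is also true for $n=1$, where $H=\{z\}$.

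By continuity, $\Pb$ has a neighborhood $\mathcal U$ in $\Sc$ on which the Prokhorov distance between $\mu_N^\Qb$ and $\mu$ is less than $\eta$. For $\Qb\in\mathcal U$, the closed convex set
\begin{equation*}
E:=\{x\in T\mid\dist(x,C(\Qb))\le\eta\}
\end{equation*}
then has $\mu(E)\ge p-2\eta>1-1/n$. Hence $z$ lies in the closure of $\pi(E)$. As $\pi$ moves points of $T$ by at most $\eta$,
\begin{equation}\label{eq:near}
\dist(z,C(\Qb))\le2\eta\quad\forall\,\Qb\in\mathcal U.
\end{equation}

\emph{Step 3: From close to feasible:} Let $z'$ be the projection of $z$ onto $A$. Since $C(\Qb)\subseteq A$, we have $\norm{z-z'}\le2\eta$, and \eqref{eq:near} also holds for $z'$. Let $b$ be the barycenter of $G$. Choose $\rho>0$, depending only on $G$, such that all points of $A$ within distance $\rho$ of $b$ lie in $\conv G$. Put
\begin{equation*}
x:=(1-\lambda)z'+\lambda b,\qquad\lambda:=2\eta/(2\eta+\rho).
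\end{equation*}
For $\Qb\in\mathcal U$, pick $y\in C(\Qb)$ with $\norm{y-z'}\le2\eta$. Then
\begin{equation*}
x=(1-\lambda)y+\lambda\Bigl(b+\frac{\rho}{2\eta}(z'-y)\Bigr).
\end{equation*}
The point in the last parentheses lies in $\conv G\subseteq\FF(\Qb)$. So $x\in\FF(\Qb)$ for all $\Qb\in\mathcal U$, and
\begin{equation*}
\J^+_\Sc(\Pb)\le c^\intercal x\le(1-\lambda)(\J(\Pb)+2\eta)+\lambda c^\intercal b.
\end{equation*}
Letting $\eta\to0$ proves stability, and hence (c).

\emph{Step 4: Equivalence of (c) and (d):} Consider any stratification. For $\Pb\in\Theta$, let $k$ be the first index with $\Pb\in\Sc_k$. The earlier strata are closed, so they are at positive distance from $\Pb$. If $W_1(\Pbhat_N,\Pb)<\theta_N$ for all large $N$, then $k_N=k$ for all large $N$. Lemma~\ref{le:limit} then gives $\Pb\in\MM_N$ eventually and $\J_N\to\J^+_{\Sc_k}(\Pb)$. Thus every stable stratification satisfies (d).

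Conversely, (d) implies that each set $\Sc_k\setminus\bigcup_{j<k}\Sc_j$ is stable. Each of these sets is a countable union of closed sets, which gives (c).

\emph{Step 5: (c) implies (b):} Replace $\data_i$ by $\data_i+\theta_NZ_i/2$, with $Z_i$ independent and uniform on the unit ball. The new empirical distribution is almost surely at distance less than $\theta_N$ from $\Pb$ for large $N$, so Step 4 still applies. Return a $1/N$-optimal point of the stratified program if $\J_N$ is finite, and a fixed point of $X$ otherwise. This satisfies \eqref{eq:goal}.

The choice can be made measurably. The index $k_N$ is Borel. By Lemma~\ref{le:closed} it is enough to impose the constraints for those $\Qb\in\MM_N$ that belong to a fixed countable dense subset of the stratum. The feasibility set is therefore a countable intersection of measurable closed-valued maps, and \cite[Chapter 14]{rockafellar1998} provides a measurable $1/N$-optimal selection. The method is regular by Lemma~\ref{le:regular}(iii).

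\emph{Step 6: Equivalence of (c) and (e):} Baire's theorem shows that (c) implies (e). Assume (e) and let $\mathcal K\subseteq\Theta$ be compact. Let $\mathcal U$ be the union of all open subsets of $\mathcal K$ that are covered by countably many closed stable sets. By separability, $\mathcal U$ is itself so covered. If $\mathcal U\ne\mathcal K$, then (e) gives an open $\mathcal V\subseteq\mathcal K$ such that $\mathcal V\setminus\mathcal U$ is nonempty and stable. This set is a countable union of compact sets, so $\mathcal V\subseteq\mathcal U$, a contradiction. Hence $\mathcal U=\mathcal K$, and (c) follows.
\end{proof}

\begin{remark}\longthmtitle{Comparison with earlier arguments}
Selecting the first closed set compatible with the data, and extracting closed sets from a successful procedure, are ideas from hypothesis testing \cite{cover1973,dembo1994}. A test has two possible answers. Here the output ranges over a continuum, must be exactly feasible, and must become arbitrarily accurate on one fixed stratification. Lemma~\ref{le:anchors} and Steps 2--3 deal with this. Helly-type arguments for approximate selections of convex-valued maps appear in \cite{deutsch1983}. \oprocend
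\end{remark}

\begin{remark}\longthmtitle{Discussion on assumptions of Theorem~\ref{th:main}}\label{re:general}
The proof uses only that $\FF$ has a closed graph and convex values, and Step 4 does not use convexity. Regularity cannot be omitted. Take $X=\Xi=[0,1]$, $F(x,\xi)=|x-\xi|$, and let $\Theta$ consist of the point masses. The method $x_N=\data_1$, which copies a sample with infinite precision, satisfies \eqref{eq:goal}. Yet a stable subset of $\Theta$ has only isolated points and is thus countable, so (c) fails. \oprocend
\end{remark}

The theorem yields an impossibility test that covers all methods, regular or not.

\begin{corollary}\longthmtitle{Impossibility test}\label{co:test}
Let $\Omega$ be a nonempty compact metric space and let $\omega\mapsto\Pb_\omega$ be continuous in total variation, with $\J(\Pb_\omega)$ finite. Suppose no nonempty open subset of $\Omega$ has a stable image. Then no method satisfies both $c^\intercal x_N\to\J(\Pb_\omega)$ in probability and \eqref{eq:threshold} at every $\Pb_\omega$.
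\end{corollary}
\begin{proof}
All methods are continuous on $\{\Pb_\omega\}$ by Lemma~\ref{le:regular}(i). Such a method would therefore give a stable stratification. By Baire's theorem, the preimage of some stratum would have an interior point.
\end{proof}

By Theorem~\ref{th:main}, a limiting feasibility probability above $1-1/n$ can always be raised to one. This is no longer true at $1-1/n$.

\begin{proposition}\longthmtitle{Sharpness of the threshold}\label{pr:sharp}
For each $n\ge2$ there are an RCP with discrete $\Xi$, a model, and a method whose cost converges almost surely to $\J$ and which is feasible with probability at least $1-1/n$ for every $N$, although no method is consistent from above.
\end{proposition}
\begin{proof}
Let $\Delta$ be the $(n-2)$-dimensional simplex of nonnegative vectors $(a_1,\dots,a_{n-1})$ with sum one, and put $a_n:=0$. We minimize $z$ over $(a,b,z)\in X:=\Delta\times[0,2]\times[0,1]$, viewed as a subset of $\Rb^n$. Let $\Xi$ be the set of finite words over $\{0,\dots,n\}$, identified with $\Nb$. For a word $w$ with nonzero letters at positions $t_1<\dots<t_r$, put $t_0:=0$, $\tau(w):=t_r$, and
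\begin{align*}
\ell_w(a)&:=\textstyle\sum_{k=1}^r4^{-t_{k-1}}a_{w_{t_k}},\\
I_w(a)&:=[\ell_w(a),\ \ell_w(a)+2\cdot4^{-\tau(w)}].
\end{align*}
Appending a letter to $w$ replaces $I_w(a)$ by a subinterval. Let $F((a,b,z),w):=(\dist(b,I_w(a))-z)_+$, which is convex in $(a,b,z)$.

For $\omega\in\Omega:=\{0,\dots,n\}^\Nb$, let $\Pb_\omega$ give mass $2^{-t-1}$ to the prefix of $\omega$ of length $t\ge0$. Since $F\ge0$, a point is feasible exactly when $\dist(b,I_w(a))\le z$ for all prefixes $w$. In particular, $\J(\Pb_\omega)=0$.

The method takes the longest observed word $w$, of length $t$, and draws $i$ uniformly from $[n]$. It picks $a\in\Delta$ for which all $a_l$ with $l\in[n]\setminus\{i\}$ have a common value $\gamma$. This is the $i$-th vertex if $i<n$, and the barycenter if $i=n$. It returns
\begin{equation*}
(a,b,z)=\bigl(a,\ \ell_w(a)+4^{-\tau(w)}\gamma,\ 4^{-t}\bigr).
\end{equation*}
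The cost tends to zero almost surely. As $b\in I_w(a)$, the point is feasible if $\omega$ has no further nonzero letter. If the next nonzero letter differs from $i$, then $b$ is the left endpoint of the next interval. That interval has length at most $z$ and contains all later ones, so the point is again feasible. The probability of feasibility is thus at least $1-1/n$.

Finally, every nonempty open subset of $\Omega$ contains a point $w00\cdots$, together with the points $w0^jl00\cdots$ for $l\in[n]$ and large $j$, which converge to it. A decision feasible for all of these with $j$ large satisfies $|b-\ell_w(a)-4^{-\tau(w)}a_l|\le z$ for all $l\in[n]$. Since $a_n=0$ and $\max_la_l\ge1/(n-1)$, this gives $2z\ge4^{-\tau(w)}/(n-1)$. So the image of the open set is not stable, and Corollary~\ref{co:test} applies.
\end{proof}

We now apply the criterion to the hypotheses of \cite{cherukuri2021}. Call $\Pb$ {\it strictly feasible} if $\CVaR{\Pb}(F(x,\xi))<0$ for some $x\in X$.

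\begin{corollary}\longthmtitle{Tails and constraint qualifications}\label{co:examples}
Consistency from above is attainable on the following models.
\begin{itemize}
\item[(i)] All strictly feasible $\Pb$ with $\J(\Pb)$ finite and $\Eb_\Pb[\psi(g(\xi))]<\infty$. Here $g,\psi\ge0$ are fixed continuous functions, $\psi(t)/t\to\infty$ as $t\to\infty$, and $F(x,\cdot)/(1+g)$ is bounded above for each $x$.
\item[(ii)] All $\Pb$ with $\FF(\Pb)\ne\emptyset$, if $\Xi$ is finite, $X$ is a polytope, and each $F(\cdot,\xi)$ is a maximum of finitely many affine functions.
\end{itemize}
In the following cases, with $n=c=1$, every method whose cost is consistent in probability on the model has $\liminf_N\Pb^N(x_N\in\FF(\Pb))=0$ for some $\Pb$ in the model.
\begin{itemize}
\item[(iii)] $F=\xi-x$, $X=\Rb$, and all $\Pb$ on $[0,\infty)$ with finite mean.
\item[(iv)] $F=(\xi-x)_+$, $X=[0,2]$, and all $\Pb$ on $[0,1]$.
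\end{itemize}
\end{corollary}
\begin{proof}
(i) The sets $\Sc_k:=\{\Pb\in\Theta\mid\Eb_\Pb[\psi(g)]\le k\}$ are closed, and $g$ is uniformly integrable on each. By \eqref{eq:cvar}, $\Qb\mapsto\CVaR{\Qb}(F(x,\xi))$ is upper semicontinuous on $\Sc_k$. So a point with negative CVaR under $\Pb$ is robust at $\Pb$ in $\Sc_k$. By convexity such points are dense in $\FF(\Pb)$, and $\Sc_k$ is stable.

(ii) By the same argument, the strictly feasible distributions form an open stable set $\mathcal O$. Divide $X$ into finitely many polytopes on each of which the functions $F(\cdot,\xi)$ are affine and ordered in a fixed way. By \eqref{eq:cvar-q}, the CVaR is affine on each polytope, for every $\Pb$. For $\Pb\notin\mathcal O$, the set $\FF(\Pb)$ consists of the minimizers of the CVaR, so it is a union of faces. Some optimizer thus lies in the finite set $V$ of vertices. The set of $\Pb\notin\mathcal O$ for which a given $v\in V$ is feasible and no cheaper vertex is feasible is therefore stable. It is the intersection of a closed and an open set. These sets and $\mathcal O$ cover the model, and each is a countable union of closed sets.

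(iii) For $\omega\in\{0,1\}^\Nb$ with ones at $t_1<t_2<\cdots$, let $\Pb_\omega$ put mass $\alpha2^{-t_k}$ at $2^{t_k-k}$ for each $k$, and the rest at $0$. Then $\J(\Pb_\omega)=\Eb_{\Pb_\omega}[\xi]/\alpha=1-2^{-r}$, where $r\le\infty$ is the number of ones.

(iv) Take $\Pb_\omega:=\sum_{j\ge1}2^{-j}\delta_{\omega_j(1-2^{-j})}$, for which $\J(\Pb_\omega)=\sup_j\omega_j(1-2^{-j})$.

In the last two cases, $\omega\mapsto\J(\Pb_\omega)$ fails to be upper semicontinuous at each $\omega$ with finitely many ones. These points are dense, so Corollary~\ref{co:test} applies.
\end{proof}

Parts (i) and (iii) show that, for constraints of linear growth, any fixed superlinear moment suffices and a first moment does not. Parts (iii) and (iv) are relatives of classical impossibility results \cite{bahadur1956,donoho1988,dembo1994}. Part (iv) also shows that the nonempty-interior hypothesis for RCPs in \cite{cherukuri2021} has to be read as strict feasibility, which is how its proof uses it. In (iv) every feasibility set has interior points, yet the robust program over $\PP(\Xi)$ always has value $1$.

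\section{Distributionally robust chance-constrained programs and their necessity}\label{sec:ccp}

Now let $\FF$ be given by \eqref{eq:ccp}. Its values need not be convex. The first converse nevertheless holds on the unrestricted model.

\begin{theorem}\longthmtitle{Converse for chance constraints}\label{th:ccp-uniform}
Suppose some $x^\circ\in X$ satisfies $F(x^\circ,\xi)<0$ for all $\xi\in\Xi$, and let $\Theta=\PP(\Xi)$. Then every method, possibly abstaining, with $\mu_N^\Qb(X\setminus\FF(\Qb))\le\beta$ for all $\Qb\in\Theta$ satisfies \eqref{eq:converse}.
\end{theorem}
\begin{proof}
Suppose $\Pb(F(x,\xi)>0)<\alpha$, and let $x_\lambda:=(1-\lambda)x+\lambda x^\circ$ with $\lambda\in(0,1)$. The closed set $\{F(x_\lambda,\cdot)\ge0\}$ lies in $\{F(x,\cdot)>0\}$. By the portmanteau theorem, $x_\lambda$ is robust at $\Pb$. Letting $\lambda\to0$ gives $c^\intercal x\ge\J^+_\Theta(\Pb)$.

Let $Y$ be a compact convex subset of $\{x\in X\mid c^\intercal x<\J^+_\Theta(\Pb)\}$. Every $x\in Y$ then has violation probability at least $\alpha$. In particular, the compact convex sets $\{x\in Y\mid F(x,\xi)\le0\}$, $\xi\in\Xi$, have empty intersection. By Helly's theorem there are $\xi_0,\dots,\xi_n$ such that the sets $Y_i:=\{x\in Y\mid F(x,\xi_i)>0\}$ cover $Y$.

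Under $(1-\eta)\Pb+\eta\delta_{\xi_i}$, points of $Y_i$ have violation probability at least $(1-\eta)\alpha+\eta>\alpha$. Hence $\mu_N^\Pb(Y_i)\le\beta+N\eta$. Let $\eta\to0$, sum over $i$, and let $Y$ increase to the whole set.
\end{proof}

On general models the situation differs from that of RCPs. The reason is that randomization can help in nonconvex problems, as observed for static robust problems in \cite{delage2019}.

\begin{proposition}\longthmtitle{Randomization can beat robustness}\label{pr:ccp-fails}
There are a CCP with $n=1$, discrete $\Xi$ and $F$ affine in $x$, and a model $\Theta$, on which some method is consistent from above with summable error bounds that are uniform over $\Theta$, while $\J^+_\Theta\equiv+\infty$ and statements (c) and (d) of Theorem~\ref{th:main} fail.
\end{proposition}
\begin{proof}
Let $X=[0,1]$, $c=0$ and $\alpha=1/2$. For $k\ge1$ and $0\le i\le8^k$, let $I_{k,i}:=((i-1)8^{-k},(i+1)8^{-k})$. Associate with $I_{k,i}$ two scenarios, whose constraints are $x\le(i-1)8^{-k}$ and $x\ge(i+1)8^{-k}$. Points of $I_{k,i}$ violate both, and all other points violate exactly one.

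For $\omega\in\Omega:=\prod_k\{0,\dots,8^k\}$, let $\Pb_\omega$ give mass $2^{-k-1}$ to each scenario of $I_{k,\omega_k}$, and let $\Theta:=\{\Pb_\omega\}$. Then
\begin{equation*}
\FF(\Pb_\omega)=[0,1]\setminus\textstyle\bigcup_kI_{k,\omega_k},
\end{equation*}
which has Lebesgue measure at least $5/7$. Draw $x_N$ uniformly from the part of $[0,1]$ outside the intervals observed so far. It is infeasible with probability at most $\frac{14}{5}\sum_k8^{-k}(1-2^{-k})^N$. This is summable in $N$, so \eqref{eq:goal} holds.

For each $k$ the intervals $I_{k,i}$ cover $X$. Any neighborhood in $\Omega$ leaves $\omega_k$ free for large $k$, so no decision is feasible throughout it. Hence $\J^+_\Theta\equiv+\infty$, and no nonempty open subset of $\Omega$ has a stable image. By Baire's theorem (c) fails, and by Remark~\ref{re:general} so does (d).
\end{proof}

For optimal values, however, both programs obey the same exact criterion. An {\it estimator} is a real-valued method.

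\begin{corollary}\longthmtitle{Optimal values}\label{co:value}
Consider the RCP or the CCP with $X$ compact, and a model on which it is feasible. The following are equivalent.
\begin{itemize}
\item[(a)] Some regular estimator satisfies $\Jhat_N\to\J(\Pb)$ in probability and $\liminf_N\Pb^N(\Jhat_N\ge\J(\Pb))>0$, for every $\Pb\in\Theta$.
\item[(b)] Some regular estimator almost surely converges to $\J(\Pb)$ and is eventually at least $\J(\Pb)$, for every $\Pb\in\Theta$.
\item[(c)] $\J$ is continuous on each stratum of some stratification.
\end{itemize}
In that case, $\sup_{\Qb\in\MM_N}\J(\Qb)$ with $\MM_N$ as in \eqref{eq:strat} almost surely converges to $\J(\Pb)$ and is eventually at least $\J(\Pb)$.
\end{corollary}
\begin{proof}
By Lemma~\ref{le:closed} and compactness, $\J$ is lower semicontinuous. So $\Pb\mapsto[\J(\Pb),\infty)$ has a closed graph and convex values. Its stable sets, for the cost $x\mapsto x$, are the sets on which $\J$ is continuous. Apply Theorem~\ref{th:main} to this map with $n=1$, as Remark~\ref{re:general} allows.
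\end{proof}

The theorem on CCPs in \cite{cherukuri2021} places regularity assumptions on the unknown distribution. For a broad class of programs, no method can do without some such assumption. Write $v(S):=\min\{c^\intercal x\mid x\in X,\ F(x,\xi)\le0\ \forall\xi\in S\}$.

\begin{proposition}\longthmtitle{No assumption-free consistency from above}
Let $X$ be compact, let $\Xi$ be compact and connected, and let $x^\circ$ be as in Theorem~\ref{th:ccp-uniform}. Suppose $\xi\mapsto v(\{\xi\})$ is not constant. Then every estimator of the optimal value of the CCP that is consistent in probability on $\PP(\Xi)$ has $\liminf_N\Pb^N(\Jhat_N\ge\J(\Pb))=0$ for some $\Pb$.
\end{proposition}
\begin{proof}
Adding to $S$ a point within distance $\delta$ of $S$ raises $v(S)$ by an amount that tends to zero with $\delta$, uniformly in $S$. Indeed, $F$ is uniformly continuous and $\max_\xi F(x^\circ,\xi)<0$, so a small move of the optimizer towards $x^\circ$ restores feasibility.

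Pick $a,b\in\Xi$ with $v(\{a\})<v(\{b\})$, and let $S_0:=\{a\}$. Suppose $S_j\ni a$ is finite with $v(S_j)<v(\{b\})$. By connectedness, there are finite chains from $a$ to $b$ with arbitrarily short steps. Add the points of such a chain one at a time, and stop when $v$ first increases. If the steps are short enough, this gives a finite $S_{j+1}\supset S_j$ with $v(S_j)<v(S_{j+1})<v(\{b\})$.

Let $U_j$ be uniform on $S_j$. For $\omega\in\{0,1\}^\Nb$, put
\begin{equation*}
\Pb_\omega:=\alpha\delta_b+(1-\alpha)\textstyle\sum_{j\ge1}2^{-j}U_{j\omega_j}.
\end{equation*}
A decision that satisfies all atoms of the sum is feasible. A feasible decision cheaper than $v(\{b\})$ violates $b$, so it must satisfy all those atoms. By compactness of $X$, we get $\J(\Pb_\omega)=\sup_jv(S_{j\omega_j})$. This is not upper semicontinuous at any $\omega$ with finitely many ones. Corollary~\ref{co:test}, applied to $\Pb\mapsto[\J(\Pb),\infty)$, completes the proof.
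\end{proof}

\section{Dependent samples}\label{sec:dependent}

The remaining hypothesis to examine is independence. The next result applies to both programs. Its second part reflects the absence of rates in the ergodic theorem \cite{krengel1978}, and uses a diagonal construction of the kind found in \cite{ryabko2010}.

\begin{theorem}\longthmtitle{Stationary samples}\label{th:dependent}
\begin{itemize}
\item[(i)] For every sequence $r_N\to0$ there are radii $\theta_N\to0$ with the following property. For every stable stratification of a model $\Theta$, the conclusion in Theorem~\ref{th:main}(d) holds for every stationary process with marginal $\Pb\in\Theta$ and $\Eb[W_1(\Pbhat_N,\Pb)]=O(r_N)$.
\item[(ii)] Let $\Pb_s:=(1-s)\Pb_0+s\Pb_1$, with $\J(\Pb_s)$ finite for $s\in(0,1)$. Let $\HH$ be the class of stationary hidden Markov processes with marginal $\Pb_s$ for some $s\in(0,1)$, whose hidden chain is countable, irreducible, aperiodic and reversible. If an estimator satisfies $\Jhat_N\to\J(\Pb_s)$ in probability throughout $\HH$, then $s\mapsto\J(\Pb_s)$ is continuous on $(0,1)$. If also $\liminf_N\Pr(\Jhat_N\ge\J(\Pb_s))>0$ throughout $\HH$, then it is constant.
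\end{itemize}
\end{theorem}
\begin{proof}
(i) Choose increasing integers $L_j$ with $r_{L_j}\le4^{-j}$. Split the samples into consecutive blocks of length $L_j$. Let $g_{j,i}$ be the $W_1$-distance from the empirical distribution of block $i$ to $\Pb$. The maximal ergodic inequality gives
\begin{equation*}
\Pr\Bigl(\sup_M\tfrac1M\textstyle\sum_{i\le M}g_{j,i}>2^{-j}\Bigr)=O(2^{-j}).
\end{equation*}
Almost surely, only finitely many of these events occur. Since $W_1$ is convex and at most $2$, for all large $j$ and all $N\ge2^jL_j$ we then have $W_1(\Pbhat_N,\Pb)\le2^{-j}+2L_j/N\le3\cdot2^{-j}$. For large $N$, let $\theta_N:=4\cdot2^{-j}$, where $j$ is the largest index with $2^jL_j\le N$. Step 4 in the proof of Theorem~\ref{th:main} now applies.

(ii) Let $s\in(0,1)$ and let $s_j\to s$ in $(0,1)$ with $s_j\ne s$. After passing to a subsequence, the $s_j$ are distinct and $\sum_j|s_j-s_{j-1}|<\infty$.

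\emph{Step 1: A family of processes:} State $0$ emits a sample from $\Pb_{s_0}$ and has weight $w_0:=1$. State $j\ge1$ emits from $\Pb_{e_j}$, where $e_j:=1$ if $s_j>s_{j-1}$ and $e_j:=0$ otherwise. Its weight is
\begin{equation*}
w_j:=\frac{s_j-s_{j-1}}{e_j-s_j}\sum_{i<j}w_i>0.
\end{equation*}
Then $\sum_jw_j<\infty$, and the weighted average of the emission laws of states $0,\dots,K$ is $\Pb_{s_K}$.

Given numbers $q_j\in(0,1]$, consider the following chain. From state $i$, with probability $q_i$, the next state is drawn with probabilities proportional to $w_jq_j$. Otherwise the chain stays at $i$. It is irreducible and aperiodic, and reversible with respect to $(w_j)$. Let $\Gamma$ be the resulting stationary process of samples, and let $\Gamma_K$ be the one built from states $0,\dots,K$ alone. They belong to $\HH$, with marginals $\Pb_s$ and $\Pb_{s_K}$.

\emph{Step 2: Diagonalization:} Fix positive numbers $\epsilon_K\to0$ and put $q_0:=1$. Given $q_0,\dots,q_K$, choose $N_K$, larger than the earlier ones, such that under $\Gamma_K$
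\begin{equation}\label{eq:fooled}
|\Jhat_{N_K}-\J(\Pb_{s_K})|\le\epsilon_K
\end{equation}
has probability at least $1-2^{-K}$. Then set $q_{K+1}:=1/N_K$.

The processes $\Gamma$ and $\Gamma_K$ can be coupled to agree until the hidden chain of $\Gamma$ visits a state above $K$. This happens within $N_K$ steps with probability at most
\begin{equation*}
\sum_{j>K}w_j+N_K\sum_{j>K}w_jq_j\le2\sum_{j>K}w_j\to0.
\end{equation*}
So under $\Gamma$, the probability of \eqref{eq:fooled} tends to one. Consistency under $\Gamma$ gives $\J(\Pb_{s_K})\to\J(\Pb_s)$. As the original sequence was arbitrary, continuity follows.

If $s$ is not a local minimizer, we can choose the sequence with $\J(\Pb_{s_K})<\J(\Pb_s)$, and take $\epsilon_K<\J(\Pb_s)-\J(\Pb_{s_K})$. Then $\Pr(\Jhat_{N_K}\ge\J(\Pb_s))\to0$ under $\Gamma$. Under the second hypothesis, every $s$ is therefore a local minimizer. On each compact subinterval the set of maximizers is then nonempty, closed and open, so the function is constant.
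\end{proof}

The processes in $\HH$ are mixing. Taking $\Jhat_N=c^\intercal x_N$ shows that, if the optimal value varies along an open segment of distributions, mixing alone does not allow any method to achieve \eqref{eq:goal}. This includes robust programs with a data-driven radius.

\section{Conclusion}

For convex risk constraints and independent samples, we have characterized the models on which a regular method can be eventually feasible and asymptotically optimal. They are exactly the models on which a stratified Wasserstein program succeeds. For chance constraints the corresponding statement about decisions is false, although a converse holds under distribution-free guarantees when some decision is strictly feasible in every scenario. Our results concern limiting costs. They do not compare rates of convergence, and the strata in Theorem~\ref{th:main} need not lead to tractable programs. An exact criterion for chance-constrained decisions, which must allow for randomization, remains open.

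\section*{Appendix}

\noindent {\bf Proof of Lemma \ref{le:closed}:} By Skorokhod's theorem we may take $\xi_j\sim\Pb_j$ and $\xi\sim\Pb$ with $\xi_j\to\xi$ almost surely. Then $Y_j:=F(x_j,\xi_j)\to Y:=F(x,\xi)$ almost surely. For the CCP, Fatou's lemma gives $\Pr(Y>0)\le\liminf_j\Pr(Y_j>0)\le\alpha$. For the RCP, $q_{Y_j}\to q_Y$ almost everywhere. By tightness, these functions are uniformly bounded below on $(1-\alpha,1)$. Fatou's lemma applied to \eqref{eq:cvar-q} gives $x\in\FF(\Pb)$. Convexity follows from \eqref{eq:cvar}, because $(F(x,\xi)+t)_+$ is jointly convex in $(x,t)$. \hfill $\blacksquare$

\medskip

\noindent {\bf Proof of Lemma \ref{le:regular}:} Averaging over the seed gives $\mu_N^\Pb(B)=\int\phi\,d\Pb^N$ for a Borel function $\phi$ with values in $[0,1]$.

(i) In both cases, weak convergence within $\Theta$ implies convergence in total variation. The same then holds for the product measures.

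(ii) Let $\Sc_k$ consist of the $\Pb\in\Theta$ whose density has $L^{1+1/k}(\lambda)$-norm at most $k$. These sets cover $\Theta$. They are closed, because membership means that $|\int f\,d\Pb|\le k\norm{f}_{L^{k+1}(\lambda)}$ for all bounded continuous $f$. Bounded continuous functions approximate $\phi$ in $L^{k+1}(\lambda^N)$. By H\"older's inequality, their integrals approximate $\int\phi\,d\Pb^N$ uniformly on $\Sc_k$. So this integral is continuous on $\Sc_k$.

(iii) Here $\phi$ is the convolution of a bounded function with an integrable one, and is therefore continuous. \hfill $\blacksquare$

\end{document}
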